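# Anchoring Relative Integrity and Robustness: Lower Bounds on Replay-Protected Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An enclave that leaves its sealed state with an untrusted host can be handed an old copy. Dongol shows that a one-time-password token regains *relative integrity* (RI) and *relative robustness* (RR) once a version number is kept in replay-protected memory. We determine how far this repair extends. Our services have finite alphabets. An implementation has ideally sealed records of any size and a replay-protected *anchor* with $k$ values. It must serve an honest host, and its aborts are final.

A service that runs forever can have RI with a finite anchor if and only if its set of traces is regular. If that set is not regular and the trace determines the state, the least achievable worst-case probability of a violation is exactly $1/k$, and the lower bound uses one replay. The second hypothesis is needed: we construct a non-regular service that achieves $2^{-\Omega(k)}$. For a service driven by the user alone, RI needs exactly as many values as the largest number of distinct states on one path. If such a service can wait in its initial state and the host sees aborts, RR needs one value for *every* state, so sealing saves nothing.

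## 1 Introduction

An enclave that limits password attempts will accept any number of them if its host keeps restoring an old attempt counter [4]. A token built on OP-TEE's HOTP example likewise repeats a password when it is given an old copy of its state [7]. Both are *rollback attacks*. Sealing shows that the enclave wrote a record, but not that the record is the latest.

The usual repair keeps a small value, which we call the *anchor*, in memory that the host cannot roll back. Dongol [7] verifies this repair for the token, with a version number as the anchor. His criteria, RI and RR, compare the enclave with a reference that keeps all its state inside. His proof checks one round and lifts the result to infinite runs. This leaves open which services a bounded anchor can protect, and whether a better design could use a smaller one.

**Integrity without freshness.** RI does not ask the enclave to detect a rollback. It only asks that the resulting behaviour be one that some host could obtain from the reference.

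**Example 1 (Collecting approvals).** A host can make a service announce an approval, announce a refusal, or attempt a release. The attempt succeeds after $n$ approvals and is refused before that. The count can be sealed with no anchor at all, since no record ever holds a count above the number of approvals announced.

The service has $n+1$ inequivalent states, and one anchor value protects it. So counting states gives no lower bound. The usual fooling argument, which splices two runs with the same trusted state, fails because the host can only present records from the current run. We nevertheless show that an enclave with a finite anchor can protect only regular behaviour.

**The price of robustness.** If the host sees whether the enclave aborts, the freshness check is itself a source of leaks.

**Example 2 (A token with a secret key).** A token waits until its user installs one of $K$ keys, issues $n$ passwords on request, and is then spent. For RI, the key can stay in the sealed record, and $n+2$ anchor values are necessary and sufficient. But a host that replays an old record then learns whether the token has been used since. If the token must run forever, every design with RR needs $Kn+2$ values, enough to hold the key as well.

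**Contributions.** In the model of §2 we prove the following.

1. *Finite anchors* (§4.1). A finite anchor can give RI exactly when the service's set of traces is regular.
2. *Optimal risk* (§4.2). For every non-regular service whose trace determines its state, the optimal probability of a violation is $1/k$. We give the exact value for every service driven by the user alone. An example shows that the bound $1/k$ fails when the state is hidden from the trace.
3. *Robustness* (§4.3). Take an $N$-state service driven by the user alone that can wait in its initial state, and let aborts be visible. Then RR needs exactly $N$ values. Over $T$ rounds it needs exactly $\min(N,T+1)$, if any two states can be told apart by one request. So nothing beats the better of a version counter and storing the whole state.
4. *A regularity criterion* (§6). Every non-regular language has arbitrarily long chains of prefixes in which no residual is contained in a later one. This turns non-regularity into an attack with a single replay.

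**Relation to prior work.** RI, RR, the round-by-round lift and the debug flag of §4.3 are Dongol's [7], and build on relative security [8]. Version counters, random nonces and monitors that stop a bad trace [17] are standard. The lower bounds and the separating example are, to our knowledge, new. Our proofs are not mechanised; they are given in full in Appendix A.

## 2 Threat Model and Security Goals

**Attackers and references.** In each round the untrusted host gives a *command*, the user sends a *request* on a trusted channel, and the enclave sends an *answer*. These range over finite nonempty sets $C$, $I$ and $E$. Let $\Sigma=I\times E$.

**Definition 1 (Service).** A *service* $\mathsf V$ has a possibly infinite set $S$ of states, all reachable from an initial state $s_0$, and a function $\delta:S\times C\times I\to S\times E$. The *trace* of finitely many rounds is the word over $\Sigma$ formed by their requests and answers. We write $L(s)$ for the set of traces from $s$, and $L=L(s_0)$.

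The language $L$ is prefix-closed. Its *residual* after $u$ is $u^{-1}L=\{v: uv\in L\}$. We single out two classes of services.

- $\mathsf V$ is *transparent* if each trace $u\in L$ determines the state $s$ that it leads to. Then $L(s)=u^{-1}L$. This holds, for example, if each answer reports its command.
- $\mathsf V$ is *user-driven* if $|C|=1$. Such a service is transparent. We always merge its states that have the same $L(s)$.

The service is the reference. The deployed system keeps its state outside the enclave.

**Definition 2 (Anchored partition).** A *partition* $\mathsf O$ with $k$ values has an anchor in $[k]=\{1,\dots,k\}$ and an arbitrary set of *records*. It starts with an anchor value and a record $b_0$. In round $j\ge1$ it is given the current anchor, one record, a command and a request. From these alone it either aborts, which ends the run, or produces an answer, a new anchor and a record $b_j$. Its start and its rounds may be randomised, with discrete distributions.

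The host follows a finite or infinite *script* fixed in advance. For round $j$, the script names a command and a number $\rho_j<j$, and the host presents $b_{\rho_j}$. The round is a *replay* if $\rho_j\ne j-1$. A script without replays is *honest*. The last round of a finite script may be *cut*: the enclave is stopped after it reads the request and before it answers. The reference runs on the same scripts and ignores the numbers $\rho_j$, so it can crash at any point, as in [7].

Sealing is thus ideal, since the host can neither read nor forge a record. Records may hold the whole history, and the enclave's computation is unrestricted. Any trusted memory that survives between rounds counts as part of the anchor.

**Security goals.** A partition that always aborts has RI, so we also require service. $\mathsf O$ *serves* $\mathsf V$ if, for every honest script and every stream of requests, it never aborts and gives the answers of $\mathsf V$. It *serves $\mathsf V$ for $T$ rounds* if this holds for honest scripts of at most $T$ rounds. The security properties always range over all scripts.

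**Out of scope.** We do not model concurrent rounds or recovery from a crash. If the host can restart an aborted enclave, our upper bounds need one more value to remember the abort. Our attacks may take more than $k$ rounds, so they do not contradict computational guarantees for large anchors.

## 3 Background: Relative Integrity and Robustness

We use the infinitary properties of [7], for which a completed run either ends or is infinite. The view $\mathit{TE}(\tau)$ lists the trusted inputs and effects of a run $\tau$ in order. Two runs are *siblings* if they have the same trusted inputs and different $\mathit{TE}$ views. An attacker model gives each run secrets, actions and observations. A *leak* is a pair of runs with equal actions and different observations.

**Definition 3 (Relative properties [7, 8]).** All runs below are completed. Each reference run starts in a state that corresponds to the start of the run it matches.

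- $\mathsf O$ has RI if each of its runs that has a sibling is matched by a reference run with the same $\mathit{TE}$ view.
- $\mathsf O$ has *relative security* (RS) if each of its leaks is matched, run by run, by a reference leak with the same secrets.
- $\mathsf O$ has RR if it has RI and each of its leaks is matched, run by run, by a reference leak with the same secrets and the same $\mathit{TE}$ views.

The first item is the decoupled form of RI, shown in [7] to be equivalent to the original.

For us, an initial state consists of a script and a request stream in $I^\omega$. Two initial states correspond if they have the same stream, so the reference may use another script. Requests are trusted inputs and answers are effects. An aborted or cut round contributes only its request. The runs of a randomised partition are those in which each random choice has positive probability. The *traces* of $\mathsf O$ are the finite prefixes of the sequences of answered rounds in its runs.

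## 4 The Cost of Integrity and Robustness

### 4.1 Relative integrity

Cutting the last round gives a run a sibling, so RI becomes an inclusion of languages.

**Lemma 4 (Traces).** *A partition has RI iff all its traces are in $L$.*

**Theorem 5 (Finite anchors).** *A service is served by a partition that has RI and a finite anchor iff $L$ is regular. In that case, one value for each nonempty residual of $L$ suffices.*

The upper bound keeps an automaton for $L$ in the anchor. Example 1 shows that sealed records can reduce this cost by an arbitrary amount. By the theorem, they never make an infinite cost finite.

The reason is that the host can repeat any past round whenever the anchor returns to the value it had before that round. This closure property forces the traces of every deterministic partition with a finite anchor to be regular, even if its code is not computable.

### 4.2 The probability of a violation

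The *risk* of a partition is the supremum, over scripts and request streams, of the probability that it produces a trace outside $L$. By Lemma 4, RI is the same as risk zero.

**Theorem 6 (One replay).** *Let $\mathsf V$ be transparent with $L$ not regular, and let $k\ge1$. The least risk of a partition with $k$ values that serves $\mathsf V$ is exactly $1/k$. The lower bound holds even if scripts are limited to one replay.*

A fresh random nonce in each round attains $1/k$. So a transparent service is either protected perfectly by some finite anchor, or admits nothing better than a nonce at any size.

For user-driven services we also settle the regular case. For $m\ge2$, let $\theta(m,k)$ be the least possible fraction of pairs that have equal colours when $m$ points are coloured with $k$ colours. By convexity,
$$\theta(m,k)\ \ge\ \frac{m-k}{k(m-1)},\tag{1}$$
with equality if $k$ divides $m$. Put $\theta(1,k)=0$ and $\theta(\infty,k)=1/k$.

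**Theorem 7 (User-driven services).** *Let $\mathsf V$ be user-driven, and let $W\le\infty$ be the supremum of the number of distinct states visited in one run. The least risk of a partition with $k$ values that serves $\mathsf V$ is $\theta(W,k)$. In particular, RI is achievable iff $k\ge W$, and then by a deterministic partition.*

This also limits the round-by-round lift of [7]. A proof by the lift shows that the partition answers as the reference does *on the same commands*. That is RI for the user-driven service $\mathsf V^\sharp$ in which each command is made part of the request. So the lift applies only to partitions with at least $W(\mathsf V^\sharp)$ values. In Example 1 this number is $n+1$, whereas RI needs one value.

Theorem 5 does not assume transparency. Theorem 6 cannot do without it.

**Theorem 8 (Hidden commands).** *There is a service with $L$ not regular that, for every $r\ge1$, is served by a partition with $4r+1$ values such that:*

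1. *no script with at most $r$ replays produces a trace outside $L$; and*
2. *the risk is at most $2^{-r-1}$.*

By Theorem 5, none of these partitions has RI. So checking a fixed number of replays cannot establish RI, even for this one service.

The method behind Theorem 6 also bounds writes, whatever the size of the anchor. This matters for fuses and for memory that wears out.

**Corollary 9 (Bounded writes).** *Let $\mathsf V$ be transparent, and allow countably many anchor values. Suppose that a partition serves $\mathsf V$, has risk below $1$, and changes its anchor at most $f<\infty$ times in every honest run. Then $L$ is regular, and no trace in $L$ leaves a residual and later returns to it. Conversely, these two conditions give such a partition with RI.*

### 4.3 Relative robustness

We now let the host see whether a round is answered, as it does when it carries the encrypted answer to the user. The secrets of a run are its request stream, its actions are its script, and its observations are one constant mark for each answered round. This differs from the token model of [7], where the host observes nothing and RR follows from RI.

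To separate RR from RS and RI together, we may give the reference a *debug flag*, as in the witnesses of [7]. The flag is part of the script, and partitions ignore it. When it is set, the reference shows each request to the host and answers none.

**Lemma 10 (Visible aborts).** *With or without the flag, a partition has RR iff it has RI and its number of answered rounds is determined by the script. With the flag, every deterministic partition has RS.*

A user-driven service *can wait* if some request leaves $s_0$ unchanged.

**Theorem 11 (Robustness).** *Let $\mathsf V$ be a user-driven service with $N\le\infty$ states that can wait, under the attacker model above.*

1. *Some partition with $k$ values serves $\mathsf V$ and has RR iff $k\ge N$.*
2. *Let $1\le d\le T<\infty$, and suppose that any two states give different answers on some sequence of $d$ requests. A partition that serves $\mathsf V$ for $T$ rounds and has RR needs at least $\min(N,\,T+2-d)$ values, and $\min(N,\,T+1)$ values suffice.*

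For $d=1$ the two bounds in item 2 meet. One might hope to combine a coarse version number with a short description of recent changes. The theorem shows that this does not save a single value.

With the flag, RS and RI together cost $W$ values, by Theorem 7 and Lemma 10, while RR costs $N$. Dongol shows that RR is strictly stronger than their conjunction. Example 2 shows that the ratio of their costs is unbounded.

## 5 Case Studies

Table 1 applies the theorems to services that run forever.

**Table 1.** Least number of anchor values. The RR verdicts assume visible aborts.

| Service | RI | Further verdict |
|---|---|---|
| Approvals, threshold $n$ | $1$ | the lift needs at least $n+1$ |
| Token, $K$ keys, $n$ passwords | $n+2$ | RR needs $Kn+2$ |
| Wallet, balance at most $n$ | $n+1$ | RR needs $n+1$ |
| Wallet, unbounded balance | no finite anchor | least risk $1/k$ |
| Service of Theorem 8 | no finite anchor | risk $2^{-\Omega(k)}$ is achievable |

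**The token.** Its states are *empty*, *spent*, and the pairs of a key and a counter below $n$. Installing a key in the empty state is acknowledged. Asking a keyed token for a password advances its counter, and the last password leaves it spent. Any other request is refused and changes nothing. We treat passwords as pairwise distinct symbols. Then $W=n+2$, $N=Kn+2$ and $d=1$. Over $T$ rounds, RR therefore needs exactly $\min(Kn+2,T+1)$ values.

**The wallet.** The balance starts at zero. The user deposits or spends one unit, and is refused if the balance would leave its range. One run can visit every state, so $W=N$, and sealing already saves nothing for RI.

## 6 Proof Methods

We use two classical results. Over a finite alphabet, a language closed under taking subsequences, or under taking supersequences, is regular (Higman [12], Haines [11]). A finite partial order whose antichains have at most $\beta$ elements can be partitioned into at most $\beta$ chains (Dilworth [6]).

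**Proving regularity.** Take a finite directed multigraph whose edges are labelled by letters. For walks $p$ and $p'$, write $p\sqsubseteq p'$ if they have the same start and the same end, and the edge sequence of $p$ is a subsequence of that of $p'$.

**Lemma 12 (Walks).** *If $p=e_1\cdots e_n\sqsubseteq p'$, then $p'=g_0e_1g_1\cdots e_ng_n$, where each $g_i$ is a closed walk, possibly empty. If a set of walks is closed upwards or downwards under $\sqsubseteq$, its labels form a regular language.*

Theorem 5 uses upward closure. For Theorem 6 we use downward closure, applied to the words *outside* the language. A *bad chain* for $X\subseteq\Sigma^*$ is a sequence $u_1,\dots,u_m$ of words, each a proper prefix of the next, such that
$$u_i^{-1}X\not\subseteq u_j^{-1}X\qquad\text{for all } i<j.$$

**Theorem 13 (Regularity criterion).** *A language over a finite alphabet is regular iff the lengths of its bad chains are bounded.*

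**Disproving integrity.** In a bad chain for $L$, each earlier word permits a continuation that a given later word forbids. So the anchor must tell the two apart. Write $w_{\le i}$ for the prefix of $w$ of length $i$.

**Lemma 14 (Collision).** *Let $\mathsf O$ serve a transparent service. Fix commands and requests on which the service has trace $w$, and let $Q_i$ be the anchor after $i$ rounds of the honest run on them.*

1. *If $i<j\le|w|$ and $w_{\le i}^{-1}L\not\subseteq w_{\le j}^{-1}L$, then some stream and some script with one replay produce a trace outside $L$ with probability at least $\Pr[Q_i=Q_j]$.*
2. *If $\mathsf O$ has $k$ values and $m\ge2$ prefixes of $w$ form a bad chain for $L$, then this probability can be made at least $\theta(m,k)$.*

## 7 Related Work

**State continuity.** Memoir [16] keeps a summary of the history in trusted non-volatile memory, and Ariadne [18] reduces an update to a single bit flip. Other designs rely on the clients [3] or on replicas [4]. Keshavarzi, Chockler and Gotsman [14] give tight bounds for a replicated register under rollback, including the number of replicas that need non-volatile storage. We bound the protected memory of one enclave as a function of the service, under a criterion that tolerates harmless rollbacks.

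**Checking untrusted storage.** Lower bounds on trusted state are known for memory checkers [2] and for auditors of data structures [1]. There the adversary may write anything to the storage, so data from different runs can be combined. Ideal sealing forbids this.

**Repetition and well quasi-orders.** The repetition step in Theorem 5 follows the copycat lemma of Esparza, Ganty and Majumdar [10], who also track first occurrences and use the subsequence order. Their processes can repeat an action because they are anonymous and numerous. Our rounds can be repeated because records never expire.

**Regularity criteria.** Jaffe [13], Ehrenfeucht, Parikh and Rozenberg [9] and Varricchio [19] characterise regular languages by pumping conditions that preserve both membership and non-membership. Theorem 13 asks for inclusion in one direction only, but for all continuations at once. De Luca and Varricchio [5] give non-regular languages that are closed under a right-monotone well quasi-order. Such languages have no infinite bad chain, so the uniform bound in Theorem 13 is needed.

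**Leaks through aborts.** An abort that depends on a secret is known in secure computation as a selective failure [15]. Theorem 11 gives the memory cost of avoiding one in a freshness check.

## 8 Conclusion

In our model, a bounded anchor extends Dongol's repair exactly to the services with regular traces. Three design rules follow. *Check regularity on the reference*: if it fails, no finite anchor gives RI, and for a transparent service a nonce is already optimal. *Use the host's freedom*: RI can need far less memory than a proof that fixes the commands. *Decide whether aborts are visible*: if they are, a user-driven service that can wait and must run forever needs an anchor as large as its whole state to have RR.

We have not determined the least anchor for regular services with host commands, or the least risk for services that are not transparent.

## Appendix A Proofs

### A.1 Languages

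**Walks (Lemma 12).** Fix an embedding of $p$ in $p'$, and let $g_0,\dots,g_n$ be the gaps. An inner gap $g_i$ runs from the end of $e_i$ to the start of $e_{i+1}$. These vertices coincide because $p$ is a walk. The outer gaps are closed because $p$ and $p'$ have the same endpoints.

Let $P$ be closed upwards, and let $P_{ab}$ be its walks from $a$ to $b$, read as words over the finite set of edges. Then $P_{ab}$ is the intersection of two languages: all supersequences of words in $P_{ab}$, and all walks from $a$ to $b$. The first is regular by the Higman–Haines theorem, and the second is recognised by the graph itself. Taking labels and a finite union over $a,b$ preserves regularity. For downward closure, use subsequences instead. ∎

**Regularity criterion (Theorem 13).** The words of a bad chain have distinct residuals, so the bad chains of a regular language have bounded length.

Conversely, suppose that the bad chains for $X$ have length at most $\beta$. Let $G$ have the vertices $[\beta]$ and an edge $(a,\sigma,b)$, labelled $\sigma$, for all $a,b\in[\beta]$ and $\sigma\in\Sigma$.

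For each $w\notin X$, order the positions $0,\dots,|w|$ by putting $i$ below $j$ when $i\le j$ and $w_{\le i}^{-1}X\subseteq w_{\le j}^{-1}X$. This is a partial order, and each of its antichains gives a bad chain. By Dilworth's theorem there is a colouring $\chi_w$ of the positions by $[\beta]$ whose colour classes are chains. Hence, whenever $i\le j$ and $\chi_w(i)=\chi_w(j)$,
$$w_{\le j}\,v\notin X\ \Longrightarrow\ w_{\le i}\,v\notin X\qquad\text{for every } v\in\Sigma^*.\tag{2}$$
Let $p_w$ be the walk in $G$ with label $w$ and vertices $\chi_w(0),\dots,\chi_w(|w|)$. Put
$$P=\{p : p\sqsubseteq p_w\text{ for some } w\notin X\}.$$
This set is closed downwards, and every word outside $X$ is the label of a walk in it.

It remains to show that no walk in $P$ has its label in $X$. Let $p\sqsubseteq p_w$. By Lemma 12, $p$ is obtained by deleting disjoint closed walks from $p_w$. Delete them one at a time, *from right to left*. When the closed walk between positions $i$ and $j$ is deleted, nothing to the left of $j$ has yet changed. So the current label has the form $w_{\le j}v$ and becomes $w_{\le i}v$. The deleted walk is closed, so $\chi_w(i)=\chi_w(j)$, and by (2) the label stays outside $X$.

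The labels of $P$ are therefore exactly $\Sigma^*\setminus X$, which is regular by Lemma 12. ∎

### A.2 Integrity

**Traces (Lemma 4).** Suppose that $\mathsf O$ has RI, and let $w$ be a nonempty trace of $\mathsf O$. Ending the script after $|w|$ rounds gives a completed run whose $\mathit{TE}$ view spells $w$. Cutting the last of these rounds gives a sibling. So a reference run has the view $w$, and $w\in L$.

Conversely, suppose that all traces of $\mathsf O$ are in $L$. The view of a finite run is some $w\in L$, possibly followed by one request. The reference reproduces it on the same stream, using commands that give $w$ and, if needed, a cut round. For an infinite run, consider the finite command sequences on which the reference reproduces the corresponding prefix of the run. They form an infinite, finitely branching tree. By König's lemma the tree has an infinite branch, which reproduces the whole run. ∎

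The debug flag only adds reference runs without effects, so this proof also holds with the flag.

**Removing randomness.** Given a randomised partition, fix one outcome of positive probability for its start and for each possible input to a round. The resulting deterministic partition has the same anchor values and a subset of the runs. It therefore keeps service, RI and RR. In the lower bounds of Theorems 5 and 11 we may thus assume determinism.

**Finite anchors (Theorem 5).** Let $L$ be regular. The record holds a state of $\mathsf V$, and the anchor holds the residual of $L$ after the trace so far. In each round the enclave applies $\delta$ to the state presented. It aborts if the resulting letter would make the residual empty, and otherwise answers and updates both. All its traces are in $L$, and it serves $\mathsf V$.

Conversely, let a deterministic partition with $k$ values serve $\mathsf V$ and have RI. By service and Lemma 4, its set of traces is exactly $L$. We show that this set is regular.

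The *step* of an answered round is the triple $(q,\sigma,q')\in\Gamma=[k]\times\Sigma\times[k]$ of its old anchor, its letter and its new anchor. Form a finite graph with vertices $(q,F)$, where $q\in[k]$ and $F\subseteq\Gamma$. For each $\gamma=(q,\sigma,q')$ and each $F$, it has an edge labelled $\sigma$ from $(q,F)$ to $(q',F\cup\{\gamma\})$. Let $q_0$ be the initial anchor. A walk from $(q_0,\emptyset)$ is *realised* if its steps are the first steps of some run. The labels of realised walks are exactly the traces.

Suppose that $p_1p_2$ is realised and that $g$ is a closed walk at the end of $p_1$. We claim that $p_1gp_2$ is realised. The set $F$ never shrinks, so it is constant along $g$. Each step of $g$ was therefore taken in some round of $p_1$.

Run $p_1$. Then, for each step of $g$ in turn, supply the record, command and request of that earlier round. The anchor has the value it had before that round, so by determinism the same step is taken. After $g$, the anchor is as it was after $p_1$, and all earlier records are still available. Now run the rounds of $p_2$, adding $|g|$ to every record number greater than $|p_1|$. Each of these rounds gets the same anchor, record, command and request as before. This proves the claim.

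By the claim and the first part of Lemma 12, the realised walks are closed upwards under $\sqsubseteq$. By the second part, $L$ is regular. ∎

### A.3 Risk

**Collision (Lemma 14).** For item 1, choose $v\in w_{\le i}^{-1}L\setminus w_{\le j}^{-1}L$. It is nonempty, since $w_{\le j}\in L$. By transparency, some commands and requests produce $v$ from the state that the service has after $i$ rounds.

The host runs $j$ honest rounds and presents $b_i$ in round $j+1$. After that it always presents the newest record. From round $j+1$ on, the commands and requests are those for $v$. If $Q_i=Q_j$, round $j+1$ starts from the pair $(Q_i,b_i)$, which this very run reached honestly after $i$ rounds. Since $\mathsf O$ serves the service, it produces $v$ from this pair with probability $1$. The trace is then $w_{\le j}v\notin L$.

For item 2, in every outcome the anchors colour the $m$ positions with $k$ colours. At least a fraction $\theta(m,k)$ of the pairs have equal colours. By averaging, some fixed pair has equal anchors with probability at least $\theta(m,k)$. ∎

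**One replay (Theorem 6).** By Theorem 13, $L$ has bad chains of every length. Every word of a bad chain except the last has a nonempty residual, and so lies in $L$ because $L$ is prefix-closed. Hence there are arbitrarily long bad chains inside $L$. By Lemma 14 and (1), the risk over scripts with one replay is at least $(m-k)/(k(m-1))$ for every $m\ge2$. It is therefore at least $1/k$.

The upper bound holds for every service. At the start and in each round, draw the new anchor uniformly from $[k]$ and copy it into the new record, next to the state of $\mathsf V$. Abort if the copy presented differs from the anchor. Before the first replay, the partition behaves as $\mathsf V$. At the first replay, the copy and the anchor are independent uniform draws, so the run survives with probability $1/k$. ∎

**User-driven services (Theorem 7).** Each $L(s)$ contains exactly one trace for each sequence of requests. So $L(s)\subseteq L(s')$ implies $L(s)=L(s')$, and hence $s=s'$. The first visits to $m$ distinct states in one run thus form a bad chain. Lemma 14 gives the lower bound, using (1) if $W=\infty$. For $W=\infty$, the nonce gives the upper bound.

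Let $W$ be finite. Then $S$ is finite, since branching is finite and every state is fewer than $W$ steps from $s_0$. Write $[s]$ for the strongly connected component of $s$. Number the states of each component by $\mathrm{rk}(s)\in\{1,\dots,|[s]|\}$.

A record is a pair $(s,o)$, initially $(s_0,0)$, and its *index* is $o+\mathrm{rk}(s)$. A step within a component keeps the offset $o$. A step out of $[s]$ adds $|[s]|$ to it. Along an honest run, two facts hold.

- Indices are at most $W$. Indeed, $o+|[s]|$ is the total size of the components met so far. By touring each component before leaving it, one run can visit all their states.
- Records with equal indices are equal. A component is never re-entered, and successive components use disjoint intervals of indices.

Let $\mathsf D$ be the deterministic partition that keeps the index of the newest record in its anchor, and aborts unless the record presented has this index. By induction on rounds and the second fact, every record that $\mathsf D$ accepts equals the newest one. So $\mathsf D$ has RI, serves $\mathsf V$ and uses at most $W$ values.

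For $k<W$, take a colouring of $[W]$ that attains $\theta(W,k)$. Compose it with a uniformly random permutation of $[W]$ to obtain a colouring $\chi$. Draw $\chi$ at the start and keep it in every record. Run $\mathsf D$, but store and compare the colours of the indices.

Fix a script and a stream. The two partitions give the same answers until the round, if any, in which $\mathsf D$ aborts. That round compares two distinct indices that do not depend on $\chi$. Their colours agree with probability $\theta(W,k)$, and otherwise the run aborts with its trace in $L$. ∎

**Hidden commands (Theorem 8).** The service has one request, which we omit from traces, and the answers $\mathsf p$, $\mathsf a$ and $\mathsf z$. Its states are $\top$ and the pairs $(\nu,m)\in\mathbb N^2$, and it starts at $(0,0)$. In state $(\nu,m)$ its four commands act as follows.

- *Pad* answers $\mathsf p$ and changes nothing.
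- *Mark* answers $\mathsf p$, and increments $\nu$ if $m=0$.
- *Tick* answers $\mathsf a$ and increments the count $m$.
- *Claim* answers $\mathsf z$ and moves to $\top$ if $m\equiv2^\nu\pmod{2^{\nu+1}}$. Otherwise it acts as *pad*.

In state $\top$, the four commands answer $\mathsf p,\mathsf p,\mathsf a,\mathsf z$ respectively and stay in $\top$.

Every word without $\mathsf z$ is in $L$. Consider a word $u\mathsf zv$ with $u\in\{\mathsf p,\mathsf a\}^*$. Let $\ell$ be the length of the initial block of $\mathsf p$'s in $u$, and let $n$ be the number of $\mathsf a$'s in $u$. The host can select any $\nu\le\ell$, so
$$u\mathsf zv\in L\iff 2^{\ell+1}\nmid n.\tag{3}$$
In particular, $\mathsf p^{\ell}\mathsf a^{2^h}\mathsf z\in L$ iff $h\le\ell$. The words $\mathsf p^\ell$ thus have distinct residuals, and $L$ is not regular.

A record holds a state and a *tag*, and the anchor is the tag of the newest record. The enclave aborts unless the tag presented equals the anchor. Otherwise it applies $\delta$ to the state presented. The states $\top$ and $(\nu,0)$ get the tag $*$. A state $(\nu,m)$ with $m\ge1$ gets the tag
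$$\bigl(\lfloor 2r\,(m\bmod M)/M\rfloor,\ \xi\bigr),\qquad M=2^{\nu+1},$$
where $\xi$ is a fresh uniform bit. There are $4r+1$ tags, and the partition serves the service.

By (3), a trace can leave $L$ only at its first $\mathsf z$. Until the first $\mathsf a$, every record has $m=0$, and its $\nu$ is at most the number of rounds so far. The first $\mathsf a$ therefore creates a state $(\nu,1)$ with $\nu\le\ell$. Call the later rounds, up to and including that of the first $\mathsf z$, the *counting rounds*. They start with an anchor other than $*$, so they accept only records with $m\ge1$. By induction, all these records have the same $\nu$, and hence the same $M$.

Consider the number of $\mathsf a$'s in the trace minus the count in the record in use. Just after the first $\mathsf a$ this difference is $0$, and executing a command that does not answer $\mathsf z$ leaves it unchanged. An accepted replay exchanges the newest record for one with the same tag. The residues of their counts modulo $M$ differ by less than $M/(2r)$. So after at most $r$ accepted replays in counting rounds, the difference is congruent modulo $M$ to an integer $\Delta$ with $|\Delta|<M/2$.

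The first $\mathsf z$ is produced from a count congruent to $M/2$. Then $n\equiv M/2+\Delta\not\equiv0\pmod M$. Since $M$ divides $2^{\ell+1}$, the trace is in $L$ by (3). This proves item 1.

A violation thus needs $r+1$ accepted replays in counting rounds. Each such replay compares an older bit with the bit drawn in the preceding round, which has not yet influenced the run. Conditionally on all earlier draws, the replay is accepted with probability at most $1/2$. A rejection ends the run. This proves item 2. ∎

**Bounded writes (Corollary 9).** Let the risk be $\varepsilon<1$. Call position $i$ of $w\in L$ a *drop* if $w_{\le i-1}^{-1}L\not\subseteq w_{\le i}^{-1}L$. The proof of Lemma 14(1) does not use finiteness of the anchor. So in an honest run with trace $w$, each drop changes the anchor with probability at least $1-\varepsilon$. Taking expectations, $w$ has at most $f/(1-\varepsilon)$ drops.

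There is a drop between consecutive words of any bad chain inside $L$, and only the last word of a bad chain can lie outside $L$. So bad chains have bounded length, and $L$ is regular by Theorem 13.

Suppose that $ux\in L$ has the same residual as $u$, and that a different residual occurs in between. The residuals along $x$ cannot then form an increasing sequence, so $x$ contains a drop. Hence $ux^n\in L$ has at least $n$ drops for every $n$, a contradiction.

For the converse, the partition of Theorem 5 changes its anchor only when the residual changes. Under the two conditions this happens fewer times than there are residuals. ∎

### A.4 Robustness

**Visible aborts (Lemma 10).** If the script determines the number of answered rounds, the partition has no leaks, so RR is the same as RI.

Otherwise, two runs with the same script answer different numbers of rounds, and they form a leak. RR would give two reference runs with a common script and different numbers of effects. But the script determines the number of effects of the reference, with or without the flag. So RR fails.

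Finally, the two runs of a leak of a deterministic partition have different request streams. On these streams, an infinite script with the flag set gives reference runs with different observations. This is the leak that RS asks for. ∎

**Robustness (Theorem 11), upper bounds.** With $N$ values, keep the state in the anchor and ignore the records. This partition never aborts and answers as $\mathsf V$ does.

With $T+1$ values, keep the number of answered rounds in the anchor, and copy it into the record next to the state. Abort if the copy presented differs from the anchor, or if the anchor is $T$. This partition answers as $\mathsf V$ does until the first replay or round $T+1$, whichever comes first, and aborts there.

Both partitions have RR by Lemmas 4 and 10.

**Robustness (Theorem 11), lower bounds.** For item 1, put $d=H=\infty$. Distinct states give different answers on some infinite sequence of requests. For item 2, put $H=T+1-d$, so that $1\le H\le T$. We show that $k\ge\min(N,H+1)$ for any deterministic partition that meets the hypotheses. All times below are finite.

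Let $t$ be a request that leaves $s_0$ unchanged. For $j\le H$, let $q_j$ and $b_j$ be the anchor and the record after $j$ honest rounds on the stream $t^\omega$. For $i<H$, say that a value $q$ *accepts* $i$ if the partition answers the requests $t^d$ without aborting when it is started from $(q,b_i)$ and is afterwards always given its newest record. By service, $q_i$ accepts $i$; in item 2 this uses $i+d\le T$.

For $i\le j\le H$ and $x\in I^{j-i}$, let $q(i,x)$ be the anchor after the honest run on $t^ix$. Let $s(x)$ be the state that $x$ leads to from $s_0$.

*Claim.* Let $h\le i$ and $h<H$. Then $q(i,x)$ accepts $h$ iff $q_j$ accepts $h$. In that case the partition, started from $(q(i,x),b_h)$, answers every sequence of $d$ requests as $\mathsf V$ does from $s(x)$.

To prove the claim, take the script with $j$ honest rounds followed by $d$ further rounds. The first of these presents record number $h$, and the others present the newest record. On every stream that begins with $t^i$, record number $h$ is $b_h$. By Lemma 10, the script is answered in full on all streams or on none. Comparing the streams $t^\omega$ and $t^ixt^\omega$ gives the equivalence. If the script is answered in full, Lemma 4 shows that the answers on $t^ixy$ are those of $\mathsf V$, for every $y\in I^d$. This proves the claim.

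Put $A(i,j)=\{q(i,x):x\in I^{j-i}\}$, and suppose that $q_j$ accepts $i$. By the claim with $h=i$, the value $q(i,x)$ determines the answers from $s(x)$ on all sequences of $d$ requests. It therefore determines $s(x)$. Since $x$ may begin with copies of $t$, the states $s(x)$ include all states within distance $j-i$ of $s_0$. There are at least $\min(N,j-i+1)$ of these. Hence
$$|A(i,j)|\ \ge\ \min(N,\ j-i+1).\tag{4}$$

We now divide the times from $0$ to $H$ into intervals $[i_\ell,j_\ell]$, starting with $i_0=0$.

- If $i_\ell<H$, consider the times $j$ with $i_\ell\le j\le H$ at which $q_j$ accepts $i_\ell$. They include $i_\ell$. If there are infinitely many, (4) gives $k\ge N$ and we are done. Otherwise let $j_\ell$ be the last.
- If $i_\ell=H$, let $j_\ell=H$. Then $A(H,H)=\{q_H\}$ also satisfies (4).

Stop if $j_\ell=H$, and otherwise continue with $i_{\ell+1}=j_\ell+1$.

The sets $A(i_\ell,j_\ell)$ are pairwise disjoint. Indeed, let $\ell'<\ell$. By the claim, every value in $A(i_{\ell'},j_{\ell'})$ accepts $i_{\ell'}$. Since $j_\ell>j_{\ell'}$, the value $q_{j_\ell}$ does not accept $i_{\ell'}$. By the claim again, no value in $A(i_\ell,j_\ell)$ does.

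The intervals cover all times from $0$ to $H$, so (4) gives
$$k\ \ge\ \sum_\ell\min(N,\ j_\ell-i_\ell+1)\ \ge\ \min(N,\ H+1).$$
This is $N$ in item 1 and $\min(N,T+2-d)$ in item 2. ∎
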